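\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\hl}[1]{\textbf{#1}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\E}{{\circ}}
\newcommand{\fr}[2]{\langle #1,#2\rangle}
\newcommand{\Put}{\mathit{put}}
\newcommand{\Take}{\mathit{take}}
\newcommand{\up}{{\uparrow}}

\title{How Many Local States Make Reachability PSPACE-Complete\\ in Linear and Star-Like Cooperating Systems?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reachability in cooperating systems is PSPACE-complete even if the subsystems are arranged in a line or a star. We classify both architectures by the number of local states, in the formalism of interaction systems and without requiring components to be identical. For lines the problem is in P if all components have at most two states, whatever their interactions are, and it is PSPACE-complete with three states. For stars it is PSPACE-complete even if the center is a single binary semaphore, provided the leaves may be arbitrarily large. We also determine the complexity for every other pair of bounds on the center and the leaves.
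\end{abstract}

\section{Introduction}

A cooperating system is assembled from finite-state subsystems that synchronize with each other. Its global state space grows exponentially with the number of subsystems, and one would like to know which design restrictions make reachability tractable nevertheless. Majster-Cederbaum and Semmelrock \cite{MS} showed that a simple architecture is not enough: the problem is PSPACE-complete when the communication structure is a line and when it is a star.

The components built in their reductions grow with the input. This suggests restricting the size of the components along with the architecture, much as one restricts the length of clauses in satisfiability. For lines, results on string rewriting and on surface reaction networks imply hardness for a constant number of local states \cite{Wrochna,Alaniz}. Polynomial algorithms for two states are known for special kinds of interactions \cite{BD,Alaniz}. Here we locate the boundary for both architectures.
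\begin{enumerate}
\item For linear systems with at most two states per component, reachability is in P (Theorem~\ref{thm:two}). The interactions are arbitrary. They may vary along the line, act in both directions and change two components at once. With three states per component the problem is PSPACE-complete (Theorem~\ref{thm:three}). Here, too, the interactions vary along the line.
\item For star-like systems, reachability is PSPACE-complete for one fixed center with two states and two transitions, and leaves of unbounded size with two ports each (Theorem~\ref{thm:server}). This center is the server that appears in \cite{MS} as an introductory example.
\item For stars with at most $c$ states in the center and at most $d$ in each leaf, where $1\le c,d\le\infty$ are fixed, the problem is PSPACE-complete if $\min(c,d)\ge2$ and $\max(c,d)=\infty$. It is in P otherwise (Theorem~\ref{thm:star}).
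\end{enumerate}
Thus both hardness results of \cite{MS} hold under bounds on the numbers of states that cannot be lowered unless $\mathrm{P}=\mathrm{PSPACE}$. The main contributions are the algorithm for two states and the reduction with a fixed center.

Section~\ref{sec:is} fixes the model. Sections~\ref{sec:three} and~\ref{sec:two} treat linear systems with three and two states, and Section~\ref{sec:star} treats star-like systems. Section~\ref{sec:con} compares the results with earlier work.

\section{Interaction Systems}\label{sec:is}

We use the interaction systems of G\"ossler and Sifakis \cite{GS} in the form given in \cite{MS}.

\begin{definition}
An \hl{interaction system} has finitely many \hl{components}. Each is a finite transition system with an initial state, whose transitions are labeled by the component's own \hl{ports}. An \hl{interaction} is a nonempty set of ports with at most one port from each component. The system specifies a set of interactions that covers all ports.

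A \hl{global state} assigns a state to every component. In one step an interaction is chosen, every component with a port in it performs a transition with that label, and the other components keep their states. A \hl{run} is a finite sequence of steps. The \hl{reachability problem} asks whether some run leads from the initial global state to a given \hl{target} global state.
\end{definition}

\begin{definition}
Two components are \hl{adjacent} if some interaction contains ports of both. A system is \hl{linear} if the resulting graph is a path, and \hl{star-like} if it is a star. In the latter case we speak of the \hl{center} and the \hl{leaves}.
\end{definition}

\begin{remark}
Reachability is in PSPACE by Savitch's theorem, since a run can be guessed step by step.

In linear and star-like systems an interaction involves at most two components. For two adjacent components, a \hl{move} $pq\to p'q'$ is a change of their pair of states by an interaction that involves no other component. The moves can be listed in polynomial time and determine reachability. Conversely, any list of moves can be implemented by giving each move two new ports and one interaction. We therefore often describe systems by their moves.
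\end{remark}

\begin{example}\label{ex:server}
The \hl{binary server} has states $0$ and $1$, starts in $0$, and has the two transitions
\[
0\xrightarrow{\mathit{connect}}1,\qquad 1\xrightarrow{\mathit{disconnect}}0 .
\]
Client $i$ has two ports $\Put_i$ and $\Take_i$. The interactions are $\{\mathit{connect},\Put_i\}$ and $\{\mathit{disconnect},\Take_i\}$ for all $i$. Up to the names of ports, these are the server and the interactions of \cite[Examples 1 and 2]{MS}. The server is a binary semaphore and does not record which client it has served.
\end{example}

For the reductions we fix a deterministic Turing machine $M$ that accepts a PSPACE-complete language, never leaves the cells holding its input and end markers, and has a single accepting configuration for each input length. Such a machine is obtained from any machine for a PSPACE-complete language by padding the input and erasing the tape before acceptance.

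\section{PSPACE-completeness in Linear Systems with Three States}\label{sec:three}

The idea is to send the columns of a computation table of $M$ along the line as words over $\{\A,\B\}$. Each stretch of the line checks one column and guesses the next. A component with three states can hold one letter or be empty, which leaves no room for a control state. We obtain control by doing arithmetic on the lengths of blocks of equal letters.

\begin{definition}
A \hl{module} is a linear system with at most three states per component, together with a target state. Its first component has ports $in_\A,in_\B$ and its last component has ports $out_\A,out_\B$. These four ports occur only in singleton interactions. The module \hl{realizes} the set of pairs $(u,v)$ such that, in some run from the initial to the target state, the $in$-ports spell $u$ and the $out$-ports spell $v$.
\end{definition}

Realizable relations are closed under composition. To see this, join $out_c$ of one module and $in_c$ of the next into one interaction, for $c=\A,\B$. Runs of the two modules can be merged exactly when they agree on the word passed between them. Realizable relations are also closed under converse (mirror the line), under exchange of $\A$ and $\B$ on either side (rename ports), and under reversal of both words (reverse all transitions and exchange the initial and target states).

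Our basic modules have two components with states $\E,\A,\B$. For $c=\A,\B$, the first has the transition $\E\xrightarrow{in_c}c$ and the second has $c\xrightarrow{out_c}\E$. The initial and target states are $\E\E$ unless stated otherwise. The remaining moves are as follows.
\begin{enumerate}
\item[a)] The moves $\A\E\to\E\A$ and $\B\E\to\E\B$, with initial state $\E c$, realize $w\mapsto cw$. By the closure properties we can therefore add any fixed prefix or suffix. We can also delete one, with no result if it is absent.
\item[b)] The moves $\A\E\to\E\A$ and $\B\E\to\A\B$ replace every $\B$ by $\B\A$.
\item[c)] The moves of b) together with $\B\E\to\E\B$ replace every $\B$, independently, by $\B$ or $\B\A$.
\item[d)] The moves $\B\E\to\E\B$, $\A\E\to\A\A$ and $\A\E\to\B\A$ replace every $\A$, independently, by some $\A^k\B$ with $k\ge1$.
\item[e)] The moves $\B\E\to\E\B$, $\A\B\to\E\A$ and $\A\A\to\B\A$ realize the function $h$ that acts on a product of blocks $\B\A^n$, $n\ge0$, block by block:
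\[
\B\A^{2k}\mapsto\A^k\B,\qquad \B\A^{2k+1}\mapsto\A^{k+1}.
\]
\end{enumerate}
In e), an incoming $\A$ can be processed only while the second component is occupied, and the state $\A\E$ is a dead end. By induction, after $\B\A^{2k}$ has been processed, $\A^k$ has been output for this block and the second component holds $\B$. One more $\A$ changes that letter to $\A$. This gives the formula for $h$.

\begin{definition}
A \hl{frame} is a word $\fr ab=\A^{a+1}\B^{b+1}$ with \hl{entries} $a,b\ge0$. A \hl{stream} is a nonempty product of frames. An \hl{operation} assigns a possibly empty set of resulting streams to each stream of some class. It is \hl{available} if, for every bound $R$, some realizable relation gives exactly these results on all streams of the class with entries at most $R$.
\end{definition}

Each operation below maps streams with bounded entries to streams with bounded entries. Hence compositions of these operations are again available.

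\begin{lemma}\label{lem:frames}
The following maps, applied to every frame of a stream, are available:
\[
\Pi\fr ab=\fr{\lfloor a/2\rfloor}{2b+(a\bmod2)},\quad
\Pi^{-1}\fr ab=\fr{2a+(b\bmod2)}{\lfloor b/2\rfloor},\quad
Z\fr ab=\fr0b .
\]
\end{lemma}
\begin{proof}
We first double every $\A$ in a word $\A^{n_1}\B\cdots\A^{n_T}\B$ with $0\le n_t<c$, where $c$ is a constant. By the reversal of b), turn each block into $\A^{n_t+c}\B$. Then apply the converse of $h$. This cuts every block into one or more pieces and replaces each piece by its preimage. An uncut block becomes $\B\A^{2n_t+2c}$. A block that is cut has a piece with at most $(n_t+c)/2$ letters $\A$, and the preimage of this piece is $\B\A^m$ with $m\le n_t+c<2c$.

Now apply the converse of $\B\mapsto\B\A^{2c}$. It rejects all outcomes in which a block was cut and leaves exactly $\B\A^{2n_1}\cdots\B\A^{2n_T}$. Deleting the first $\B$ and appending a $\B$ completes the doubling. By reversal and exchange of letters we can also double every $\B$ in a stream with bounded entries.

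For $\Pi$, double every $\B$, prepend a $\B$ and delete the last $\B$. The stream becomes a product of words $\B\A^{a+1}\B^{2b+1}$, and $h$ maps such a word to $\Pi\fr ab$. Reversal combined with exchange of letters turns $\fr ab$ into $\fr ba$, so it turns $\Pi$ into $\Pi^{-1}$. For $Z$, double every $\B$ and apply the converse of d). This gives $\A\B^{2b+1}=\fr0{2b}$. Finally apply $\Pi^{-1}$.
\end{proof}

We identify a nonempty sequence of numbers $n_1,\dots,n_T$ with the stream $\fr{n_1}0\cdots\fr{n_T}0$.

\begin{lemma}\label{lem:letter}
Let $\rho\subseteq\mathbb N^2$ be finite. The operation that replaces each term $n$ of a sequence, independently, by some $n'$ with $(n,n')\in\rho$ is available.
\end{lemma}
\begin{proof}
We have the following operations on sequences. The reversal of b) adds $1$ to all terms, and the reversal of c) adds $0$ or $1$ to each term. The map $\Pi^{-1}$ doubles all terms. Applying $\Pi^j$, $Z$ and $\Pi^{-j}$ reduces all terms modulo $2^j$. The converse of $\B\mapsto\A\A\B$, followed by $\B\mapsto\A\A\B$, rejects the sequences that contain $0$ and preserves all others.

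Let $m$ be a power of two that exceeds the bound on the input and all numbers in $\rho$. Replace each $n$ by $mn+n'$ with arbitrary $0\le n'<m$. To exclude a value $\theta<m^2$, add $m^2-\theta$, reduce modulo $m^2$, reject $0$, add $\theta$ and reduce again. Do this for all $\theta=mn+n'$ with $0\le n,n'<m$ and $(n,n')\notin\rho$. Then reduce modulo $m$.
\end{proof}

A \hl{transducer} is a nondeterministic finite automaton with one initial and one final state, in which every transition reads one number and writes one number.

\begin{lemma}\label{lem:trans}
The operation that a transducer defines on nonempty sequences is available.
\end{lemma}
\begin{proof}
Number the transitions, and represent states by numbers with $j$ binary digits. Write $\bar q$ for the reversal of the $j$ digits of $q$. Let $q_0$ be the initial and $f$ the final state.

By Lemma~\ref{lem:letter}, replace the $t$th term by $2^jd_t+q_t$, where $d_t$ is any transition that reads this term and $q_t$ is the state that $d_t$ enters. Applying $\Pi^j$ gives the frames $\fr{d_t}{\bar q_t}$ for $1\le t\le T$. Delete the suffix $\A\B^{\bar f+1}$, which is possible iff $q_T=f$, and append $\A$. Prepend $\B^{\bar q_0+1}$ and exchange the letters. The frames are now $\fr{\bar q_{t-1}}{d_t}$.

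Another application of $\Pi^j$ gives $\fr0{2^jd_t+q_{t-1}}$. Delete the first $\A$, append $\A$ and exchange the letters. We obtain the sequence with terms $2^jd_t+q_{t-1}$. By Lemma~\ref{lem:letter}, require that $d_t$ starts in $q_{t-1}$, and replace the term by the number that $d_t$ writes.
\end{proof}

Let an input of $M$ occupy $n$ cells. The content of a cell is its tape symbol, together with the state of $M$ if the head is on it. We add cells $0$ and $n+1$ with a new content $\#$, and let halting configurations repeat. The next content of a cell is then a fixed function $\varphi$ of the current contents of that cell and its two neighbors. So $M$ accepts iff there are $T\ge1$ and words $C_0,\dots,C_{n+1}$ of length $T$ with $C_0=C_{n+1}=\#^T$ such that, for $1\le i\le n$,
\begin{itemize}
\item $C_i$ begins with the initial and ends with the accepting content of cell $i$, and
\item $C_i(t+1)=\varphi(C_{i-1}(t),C_i(t),C_{i+1}(t))$ for $1\le t<T$.
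\end{itemize}

Encode pairs of contents by numbers. A transducer $\tau_i$ can read $(C_{i-1},C_i)$, guess $C_{i+1}$, check the two conditions for $i$ and write $(C_i,C_{i+1})$. Let $\tau_0$ map $T$ zeros to all pairs $(\#^T,C_1)$, and let $\tau_{n+1}$ check that $C_{n+1}=\#^T$. We compose the following modules from left to right:
\begin{enumerate}
\item the basic module with the single move $\E\E\to\E\B$ and initial state $\E\B$, followed by $\B\mapsto\A\B$; together they produce exactly the nonempty sequences of zeros;
\item the modules for $\tau_0,\dots,\tau_{n+1}$ from Lemma~\ref{lem:trans};
\item the basic module with moves $\A\E\to\E\E$ and $\B\E\to\E\E$, which consumes any word.
\end{enumerate}

\begin{remark}
Since $M$ is fixed, the $\tau_i$ come from a fixed finite set. The system is therefore assembled from copies of finitely many fixed modules. It has $O(n)$ components and can be written down in polynomial time.
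\end{remark}

\begin{theorem}\label{thm:three}
Reachability is PSPACE-complete for linear interaction systems with at most three states per component.
\end{theorem}
\begin{proof}
The target of the composed system is reachable iff the composed relation is nonempty. By induction from the left, the module for each $\tau_i$ receives only sequences whose terms obey a fixed bound, so it acts exactly as $\tau_i$. Hence the relation is nonempty iff words $C_0,\dots,C_{n+1}$ as above exist, that is, iff $M$ accepts.
\end{proof}

\section{Polynomial Time in Linear Systems with Two States}\label{sec:two}

The algorithm scans the line from left to right. We show that at certain components, called cuts, the communication between the two sides can be summarized by one number and a constant amount of further information. The stretch between two consecutive cuts may be long, but then it is so homogeneous that an automaton of polynomial size describes it.

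We regard the components as bits $x_1,\dots,x_n$, adding an unused state where necessary. A \hl{flip} of a bit \hl{raises} it from $0$ to $1$ or \hl{lowers} it from $1$ to $0$. We are free to exchange the names $0$ and $1$ for each bit separately.

The \hl{link} $e_i$ is the set of moves between $x_i$ and $x_{i+1}$. We close each link under composition and discard moves that change nothing. This does not affect reachability. A move is \hl{single} if it flips one bit and \hl{double} if it flips both. We pad the line so that the first two and the last two bits have only empty links and have initial and target value $0$.

\begin{definition}
Let $e$ be a link between bits $a$ and $b$, with states written in the order $ab$.
\begin{itemize}
\item $e$ is \hl{monotone at $a$} if it never raises $a$ or never lowers $a$.
\item $b$ \hl{follows} $a$ if, for suitable names, $e$ contains $10\to11$ and $01\to00$. We write $b:=a$ for these moves. The names for $a$ can be prescribed.
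\item $e$ is a \hl{swap} if, for suitable names, it contains $01\to10$ and $10\to01$.
\item $e$ is a \hl{voter} if, for suitable names, it contains all four moves from $\{01,10\}$ to $\{00,11\}$.
\item For given names of the states of $b$, the link is \hl{strict at $b$} if exactly one of its moves raises $b$, and this move is double.
\end{itemize}
\end{definition}

Swaps and voters may contain further moves.

\begin{lemma}\label{lem:class}
Every link is a swap, a voter, or monotone at one of its bits.
\end{lemma}
\begin{proof}
Let $e$ raise and lower both bits and not be a swap. Call two of its four states opposite if they differ in both bits. We need two opposite states that can both be reached from each of the other two states. No strongly connected class contains opposite states, so every class has at most two elements. List the states as $s_1,\dots,s_4$, with each class consecutive and all moves between classes going forward.

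Suppose that $\{s_2,s_3\}$ is a class. Its states agree in one bit, say $b=1$, and then $b=0$ in $s_1$ and $s_4$. As $b$ can be raised and lowered, we have $s_1\to s_2\leftrightarrow s_3\to s_4$. So $s_4$ and its opposite are as required.

Otherwise no move leads from $\{s_3,s_4\}$ to $\{s_1,s_2\}$. If $s_1$ and $s_2$ agreed in a bit, $e$ would be monotone there. So they are opposite, as are $s_3$ and $s_4$, and every move goes forward. Choose the order of the bits and the names so that the list is $10,01,00,11$. Only $01\to00$ can lower $b$, so this move is present. Lowering $a$ requires $10\to01$ or $10\to00$, and either gives $10\to00$. Raising $a$ requires $01\to11$ or $00\to11$, and either gives $01\to11$. Raising $b$ requires $10\to01$, $00\to11$ or $10\to11$, and each now gives $10\to11$.
\end{proof}

\begin{lemma}\label{lem:strict}
Let $e$ be a link between $z$ and $a$, with names for $a$ fixed.
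\begin{enumerate}
\item[(i)] Let $e$ be strict at $a$, and name the states of $z$ so that the move raising $a$ is $10\to01$. Then no move increases $z+a$. If moreover $e$ is not a swap, then $e$ is monotone at $z$ and $a$ does not follow $z$.
\item[(ii)] Let $e$ not be strict at $a$, and consider a step in which $e$ raises $a$. Directly before or directly after this step, $z$ has a value from which $e$ can raise $a$ any even number of times and end with the same value of $z$, provided $a$ is lowered from outside as needed.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The moves $00\to01$, $10\to11$ and $00\to11$ raise $a$ and are absent. The moves $00\to10$ and $01\to11$ are absent because their compositions with $10\to01$ are $00\to01$ and $10\to11$. These five are all the moves that increase $z+a$. The only remaining move that raises $z$ is $01\to10$, and it makes $e$ a swap. No single move raises $a$, so $a$ does not follow $z$.

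(ii) If the step is single, it can be repeated. If $e$ has both double moves that raise $a$, they can be used alternately. Otherwise the step is double and some single move raises $a$. The value of $z$ required by that move occurs before or after the step.
\end{proof}

\begin{definition}
The \hl{history} of $x_i$ in a run is the word over $\{\ell,r\}$ that records, for each flip of $x_i$, whether it comes from the left or from the right.

Consider runs of $x_1,\dots,x_i$ from their initial to their target values that use $e_1,\dots,e_{i-1}$ and arbitrary \hl{external} flips of $x_i$, recorded as $r$. Let $L_i$ be the set of histories of $x_i$ in these runs.

For $i<j$, consider likewise the runs of $x_i,\dots,x_j$ that use $e_i,\dots,e_{j-1}$, external flips $\ell$ of $x_i$ and external flips $r$ of $x_j$. Let $H_{ij}$ be the set of pairs of histories of $x_i$ and $x_j$ in these runs.
\end{definition}

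A history and the initial value determine the direction of every flip. Two runs on the two sides of $x_i$ with the same history can be merged: identify each external flip with the corresponding move of the other side, and note that between two flips of $x_i$ the sides are independent. Therefore
\begin{equation}\label{eq:glue}
L_j=\{v\mid (w,v)\in H_{ij}\text{ for some }w\in L_i\}.
\end{equation}

\begin{definition}\label{def:cut}
Let $z,a,b$ be consecutive bits from left to right, with link $e'$ between $z$ and $a$ and link $e$ between $a$ and $b$. If $e$ is monotone at $a$, fix names so that $e$ never raises $a$. The bit $a$ is a
\begin{itemize}
\item \hl{counting cut} if $e$ is monotone at $a$ and $b$ does not follow $a$ (here $z$ need not exist);
\item \hl{pulse cut} if $e$ is monotone at $a$, $b$ follows $a$, and $e'$ is a swap or is not strict at $a$;
\item \hl{junction cut} if $e$ is a voter and $e'$ is a swap.
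\end{itemize}
A history $w$ of $a$ is \hl{admissible} if every $r$ flips $a$ in a direction in which $e$ can flip it. Its \hl{weight} and \hl{type} are as follows.
\begin{center}
\begin{tabular}{lll}
cut & weight & type\\\hline
counting & number of letters $r$ & the sets of values taken by $a$ before\\
 & & the first $r$ and after the last $r$\\
pulse & number of letters $\ell$ that lower $a$ & first letter, last letter, $\min(|w|,2)$\\
junction & $0$ & first letter, last letter, $\min(|w|,2)$
\end{tabular}
\end{center}
If there is no $r$, both sets in the first row consist of all values taken by $a$. An admissible history $w$ from the side of $z$ and an admissible history $w'$ from the side of $b$ \hl{match} if they have the same type and the same weight. At a pulse cut we require only the same type and that the weight of $w$ is at least that of $w'$.

The mirror images of these notions, with left and right and the letters $\ell$ and $r$ exchanged, are also cuts. If a bit is a cut in several ways, we fix one of them.
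\end{definition}

\begin{lemma}\label{lem:cut}
Let $x_i$ be a cut, let $j\ge i+2$, let $v$ be a history of $x_j$, and put $R=\{w\mid(w,v)\in H_{ij}\}$. If $L_i$ and $R$ contain matching histories, then $L_i\cap R\ne\emptyset$.
\end{lemma}
\begin{proof}
We will change only external flips of $x_i$ and moves of the two links at $x_i$. All other steps are performed as before, so $v$ is unaffected and the argument applies equally to mirror images. We thus use the notation of Definition~\ref{def:cut}, with $a=x_i$ and matching histories $w\in L_i$ and $w'\in R$. They lead from the same initial value to the same target value, so $|w|\equiv|w'|\pmod2$.

\emph{Counting cut.} There is a value $c$ such that every single move of $e$ that flips $b$ is also possible when $a=c$. Otherwise one direction of flipping $b$ would be possible only at $a=0$ and the other only at $a=1$, and $b$ would follow $a$.

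The letters $r$ divide $w$ and $w'$ into equally many phases. All these letters are lowerings, so corresponding phases begin with the same value of $a$ and end with the same value of $a$. They also contain the same set of values. For the first and last phase this is given by the type, and every other phase contains both values.

In each phase of the run for $w'$, replace the external flips of $a$ by those of $w$. Perform all other steps of the phase, in their old order, at a moment when $a=c$. If there is no such moment, then $a$ is constant in both phases and nothing changes. This shows $w\in R$.

\emph{Three rules.} For the other two cuts, $b$ follows $a$. The set $R$ is then closed under the following changes.
\begin{enumerate}
\item[(R1)] Insert $\ell\ell$ anywhere.
\item[(R2)] Replace an $r$ by $\ell$.
\item[(R3)] If $e$ can flip $a$ from $1-c$ to $c$, replace an $\ell$ that flips $a$ from $c$ to $1-c$ by $\ell r\ell$.
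\end{enumerate}
Rule (R1) inserts two consecutive external flips. For (R2), replace the move by an external flip. If the move was double, perform $b:=a$ before or after that flip, whichever gives the required value. For (R3), composition with $b:=a$ shows that $e$ contains $(1-c,c)\to(c,c)$. Set $b$ to $c$ by $b:=a$, flip $a$ externally, use this move, and flip $a$ externally again. If $b$ was originally $1-c$, restore it by $b:=a$.

If $|w|\le1$, then $w=w'$ because the types agree. So assume $|w|,|w'|\ge2$, and put $m=|w'|$.

\emph{Pulse cut.} If $e$ cannot lower $a$, then $w,w'\in\ell^*$ and $|w|\ge|w'|$, so $w\in R$ by (R1). Assume that $e$ can lower $a$. All raises are letters $\ell$, and we write them as $\up$. Each of the two histories has the form
\[
\alpha\,\up c_1\up c_2\cdots\up c_p\up\,\beta\qquad(p\ge0),
\]
where the $c_t\in\{\ell,r\}$ are lowerings, and $\alpha$ and $\beta$ are empty or a single lowering. Both histories have the same $\alpha$ and $\beta$. Call $c_1\cdots c_p$ the profile. The profile of $w$ has at least as many letters $\ell$ as that of $w'$. By (R1) and (R3), we may insert arbitrary letters into the profile of $w'$ without leaving $R$.

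If $e'$ is strict at $a$, then it is a swap and can undo its move $10\to01$. So we may insert $\ell^m$ into the profile of $w$ without leaving $L_i$. The resulting word is obtained from $w'$ by applying (R2) to its profile and then inserting letters.

If $e'$ is not strict at $a$, Lemma~\ref{lem:strict}(ii) lets us replace every $\up$ in $w$ by $\up(r\up)^{2m}$ without leaving $L_i$. The new profile $r^{2m}c_1r^{2m}\cdots c_pr^{2m}$ contains the profile of $w'$ as a subsequence. Again the resulting word lies in $R$.

\emph{Junction cut.} Choose names so that $e'$ contains $01\leftrightarrow10$. Call a moment of the run for $w$ flexible if $e'$ can then make a double move and undo it. At a flexible moment we may insert $\ell\ell$. Every moment with $z\ne a$ is flexible. Some moment is flexible: if $z=a$ throughout, then the first two flips of $a$ are the moves $00\to11$ and $11\to00$ of $e'$, in some order.

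Suppose there is no flexible moment between the two flips of a factor $rr$. Then $z=a$ is constant between them, so $e'$ makes no move there, and both flips can be deleted. Do this as long as possible. Flexible moments are preserved. Next insert $\ell\ell$ into every remaining factor $rr$, and insert $\ell^{2m}$ at some flexible moment. We obtain a word
\[
W=\alpha\,\ell^{p_0}r\,\ell^{p_1}\cdots r\,\ell^{p_s}\,\beta\in L_i
\]
with $\alpha,\beta\in\{\varepsilon,r\}$, all $p_t\ge1$, and some $p_t\ge2m$. If $\alpha=r$, then $w$, and hence $w'$, begins with $r$. The same holds for $\beta$ and the last letters.

Put $p=p_0+\dots+p_s-s\ge2m$. Since $|W|\equiv|w'|\pmod2$, rules (R2) and (R1) turn $w'$ into $\alpha\ell^p\beta$. A voter can flip $a$ in both directions, so $s$ applications of (R3) turn this word into $W$. Hence $W\in R$.
\end{proof}

For a cut $x_i$ and a type $\sigma$, let $S_{i,\sigma}$ be the set of weights of the admissible histories of type $\sigma$ in $L_i$. At a pulse cut only the supremum or the minimum of this set matters for matching. At a counting cut we need the whole set, and the next lemma provides a short description of it.

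\begin{lemma}\label{lem:pump}
Let $x_i$ be a counting cut. If $k\in S_{i,\sigma}$ and $k\ge n+2$, then $k+t\in S_{i,\sigma}$ for every even $t\ge n$.
\end{lemma}
\begin{proof}
Take a run that witnesses $k$. If the cut is oriented as in Definition~\ref{def:cut}, the counted flips are the letters $r$, and all of them lower $x_i$. In the mirror case they are the letters $\ell$, and we rename so that all of them raise $x_i$. Consider the part of the run between the first and the last counted flip. In both cases $e_{i-1}$ raises $x_i$ in this part at least $k-2\ge n$ more times than it lowers it.

Walk to the left from $x_i$ as long as the next link is strict at the current bit, naming the next bit as in Lemma~\ref{lem:strict}(i). Let the walk stop at $x_p$. The links $e_p,\dots,e_{i-1}$ contain $10\to01$ and never increase the sum of their bits.

We claim that $e_{p-1}$ exists and raises $x_p$ in the part under consideration. For $p=i$ this is clear. For $p<i$, the moves of $e_{i-1}$ decrease $x_p+\dots+x_{i-1}$ by at least $n$ in total, and those of $e_p,\dots,e_{i-2}$ do not increase it. The sum lies between $0$ and $n-1$, so the claim follows.

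The link $e_{p-1}$ is not strict at $x_p$. Interrupt the run at the moment given by Lemma~\ref{lem:strict}(ii), and regard the ones among $x_p,\dots,x_i$ as $s\le n$ tokens. A token can move right by $10\to01$ and can leave by an external lowering of $x_i$. First let all $s$ tokens leave. Then let $e_{p-1}$ create $t$ tokens at $x_p$, one at a time. Let the first $t-s$ of them leave, and move the other $s$ to the original positions, filling these from the right.

All bits now have their old values, and the run can continue. The inserted steps raise $x_i$ exactly $t$ times from the left and lower it exactly $t$ times from the right. The history stays admissible, keeps its type, and gains weight $t$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $x_i$ be a cut and let $x_j$ be the first cut with $j\ge i+2$. In polynomial time one can construct a finite automaton, with transitions labeled by flips of $x_i$, flips of $x_j$ or nothing, whose accepting paths give exactly the pairs in $H_{ij}$.
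\end{lemma}
\begin{proof}
Let a link $e$ between $a$ and $b$ be monotone at $a$. If it makes $a$ neither a counting cut nor a pulse cut, then the other link at $a$ is strict at $a$ and is not a swap. By Lemma~\ref{lem:strict}(i), the other neighbor of $a$ is then a counting cut. So whenever $e_p$ is monotone at one of its bits, there is a cut among $x_{p-1},\dots,x_{p+2}$.

If $j-i<6$, the automaton can store all bits. Otherwise note that there is no cut among $x_{i+2},\dots,x_{j-1}$. By Lemma~\ref{lem:class}, each of $e_{i+3},\dots,e_{j-3}$ is a swap or a voter. A swap next to a voter would give a junction cut, so all of them are swaps or all of them are voters. Choose names along $x_{i+3},\dots,x_{j-2}$ so that all these links contain the moves displayed in the definition.

Call two assignments to $x_{i+3},\dots,x_{j-2}$ equivalent if they agree on the two end bits and have
\begin{itemize}
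\item the same number of ones, in the case of swaps;
\item the same number of walls, that is, of unequal adjacent pairs, in the case of voters.
\end{itemize}
Equivalent assignments can be reached from each other without flipping an end bit. Indeed, swaps permute the inner bits arbitrarily. Voters can flip any inner bit whose neighbors differ, which shifts a wall to an adjacent free position. Such shifts connect all placements of a given number of walls.

We can therefore identify equivalent assignments without changing $H_{ij}$. The automaton stores one of $O(n)$ classes and the five remaining bits. The applicability of a move and its effect on the class depend only on its two bits and their neighbors. A left-to-right scan that keeps all possible counts determines which classes contain an assignment with prescribed values at these bits. This yields the transitions in polynomial time.
\end{proof}

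\begin{remark}\label{rem:tools}
We use two known algorithms. First, for a nondeterministic finite automaton over a two-letter alphabet, the set of pairs of letter counts of its accepted words can be computed in polynomial time as a union of sets $u_0+\mathbb Nu_1+\mathbb Nu_2$ with $u_0,u_1,u_2\in\mathbb N^2$ \cite[Theorem 4.1]{To}. Second, feasibility of integer linear programs with a fixed number of variables and coefficients in binary is decidable in polynomial time \cite{Lenstra}.
\end{remark}

\begin{theorem}\label{thm:two}
Reachability is in P for linear interaction systems with at most two states per component.
\end{theorem}
\begin{proof}
For a cut $x_i$ and a type $\sigma$, let $D_{i,\sigma}$ be the set of weights on the right of the cut that are matched by a weight in $S_{i,\sigma}$. At counting and junction cuts, $D_{i,\sigma}=S_{i,\sigma}$. At a pulse cut, $D_{i,\sigma}$ is the downward closure of $S_{i,\sigma}$ in $\mathbb N$, or the upward closure in the mirror case.

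These sets have short descriptions. At a junction cut we need only know whether $S_{i,\sigma}$ is empty. At a pulse cut we also need its supremum or minimum. At a counting cut, Lemma~\ref{lem:pump} shows that it suffices to know the elements below $n+2$ and, for each parity, the least element $k_0\ge n+2$ of that parity, if there is one, together with the elements in $[k_0,k_0+n]$. So $D_{i,\sigma}$ is a union of $O(n)$ finite or infinite arithmetic progressions.

All numbers involved are bounded by some $N=2^{O(n)}$. Indeed, admissibility and type are recognized by automata of constant size, so an automaton with $2^{O(n)}$ states describes the runs that define $S_{i,\sigma}$. It can also track the parity of the weight and count up to $n+2$. Shortest accepting paths bound the minima. A weight exceeding the number of states gives a cycle of positive weight on an accepting path, and then the supremum is infinite.

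The bit $x_1$ is a counting cut whose only admissible history is empty, so the sets $D_{1,\sigma}$ are known. Suppose that the sets $D_{i,\sigma}$ are known and $i\le n-2$. Let $x_j$ be the first cut with $j\ge i+2$. It exists because $x_n$ is a cut. We claim that $k'\in S_{j,\sigma'}$ iff there are a type $\sigma$ and a pair $(w,v)\in H_{ij}$ of admissible histories such that
\begin{itemize}
\item $w$ has type $\sigma$ and a weight $k\in D_{i,\sigma}$, and
\item $v$ has type $\sigma'$ and weight $k'$.
\end{itemize}
The condition is necessary by \eqref{eq:glue}, because a history produced on both sides of a cut is admissible and matches itself. It is sufficient by Lemma~\ref{lem:cut} and \eqref{eq:glue}.

For each pair $\sigma,\sigma'$, take the product of the automaton of Lemma~\ref{lem:block} with the automata that check admissibility and types. Keep one letter for the counted flips of $x_i$ and one for those of $x_j$, and erase all other labels. By Remark~\ref{rem:tools} we obtain the possible pairs $(k,k')$ as a union of polynomially many sets $u_0+\mathbb Nu_1+\mathbb Nu_2$. Adding the condition $k\in D_{i,\sigma}$ describes $S_{j,\sigma'}$ by polynomially many integer programs with a fixed number of variables.

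Hence we can decide in polynomial time whether $S_{j,\sigma'}$ has an element of a given parity in a given, possibly unbounded, interval. Binary search up to $N$ now yields the description of $D_{j,\sigma'}$. The bound on its size does not depend on the number of preceding steps.

After fewer than $n$ steps we arrive at $j\in\{n-1,n\}$. Since $x_j$ is a padding bit, the target is reachable iff $L_j$ is nonempty, and in that case $L_j$ contains the empty history. So the target is reachable iff some $D_{j,\sigma'}$ is nonempty.
\end{proof}

\section{PSPACE-completeness in Star-Like Systems with a Binary Server}\label{sec:star}

In the reduction of \cite{MS}, the center selects the components that take part in a step and guides them through it. The binary server of Example~\ref{ex:server} can do neither. We view it as a place that holds at most one token, which any client may take. The clients will select a partner by transferring all tokens of the system to it, and will compare messages by passing some of the tokens back and forth.

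\begin{definition}
A \hl{Boolean program} is a finite directed graph whose edges are labeled by \hl{instructions} $(j,v,v')$ with $1\le j\le m$ and $v,v'\in\{0,1\}$. Such an instruction can be executed if variable $j$ has value $v$, and it sets this variable to $v'$. A configuration consists of a vertex and values for the $m$ variables.
\end{definition}

\begin{remark}\label{rem:prog}
Reachability between two configurations of a Boolean program is PSPACE-hard. Let the vertex record the state and head position of $M$, and take one variable for each pair of a cell and a tape symbol. A step of $M$ becomes a path of two edges, which clear the variable of the symbol read and set the variable of the symbol written. A Boolean program is also a star-like system, with the graph as center and the variables as leaves with two states.
\end{remark}

Given a Boolean program, assign distinct even \hl{codes} between $2$ and $8m$ to the $4m$ instructions, and put $N=8m+1$. We attach the following clients to the binary server, omitting the indices of their ports.
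\begin{enumerate}
\item[a)] The \hl{controller} has a \hl{rest state} for every vertex. For each edge with an instruction of code $c$, a path of new states leads from the rest state of its source to that of its target. The path is labeled
\[
\Put^N\;\Take^{c}\;\Put^{c}\;\Take^N .
\]
\item[b)] For each variable $j$ there is a \hl{register} with rest states $0$ and $1$. For each instruction $(j,v,v')$, of code $c$, a path of new states leads from $v$ to $v'$. The path is labeled
\[
\Take^N\;\Put^{c}\;\Take^{c}\;\Put^N .
\]
\end{enumerate}
We call the four factors of such a label its phases. A global state is \hl{at rest} if all clients are in rest states and the server is in state $0$. These states correspond to the configurations of the program, and we choose the initial and target states accordingly.

\begin{remark}
The system has exactly the ports and interactions of Example~\ref{ex:server}. Every path has fewer than $4N$ transitions, so the construction is polynomial.
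\end{remark}

\begin{theorem}\label{thm:server}
Reachability is PSPACE-complete for star-like systems that consist of the binary server and clients of unbounded size, with the ports and interactions of Example~\ref{ex:server}.
\end{theorem}
\begin{proof}
A step of the program is simulated by letting the controller and the appropriate register follow the two paths for its instruction, each $\Put$ of one being answered by a $\Take$ of the other.

For the converse, say that the controller holds $N$ tokens in a rest state and a register holds none. A $\Put$ moves a token from a client to the server, and a $\Take$ moves one from the server to a client. No client ever holds a negative number of tokens, and the total is always $N$.

Call a register \emph{busy} if it has begun its first phase and has not finished its third. Call the controller busy if it has begun its fourth phase and has not finished it. A busy client holds at least one token, and it ceases to be busy only at a moment when it holds all $N$ tokens. If two clients are busy together, neither can be the first to cease. Consequently,
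\begin{equation}\label{eq:busy}
\text{in a run that ends at rest, no two clients are ever busy together.}
\end{equation}

Consider a nonempty run between two states at rest. We show that it begins with the simulation of one step of the program, ending at rest. The theorem then follows by induction.

The first step must be a $\Put$ of the controller, which thereby chooses an edge, say with code $c$. Before its $N$th $\Put$, registers must have taken $N-1$ tokens. By \eqref{eq:busy} they are all taken by one register $X$, and no other register takes the $N$th token. The controller does not take it either. If it did, then, as $c\ge2$, every client would need a $\Take$ as its next step while the server is empty. So $X$ completes its first phase on some path, say with code $c'$.

Until $X$ finishes its third phase, \eqref{eq:busy} implies that no other register moves and that the controller does not begin its fourth phase. Since $c'\ge2$, the controller takes at least one token in this period. At the end $X$ holds all tokens again, so the controller has performed exactly $\Take^c\,\Put^c$. During the period the controller holds at most $c$ tokens and $X$ holds at least $N-c'$, and both bounds are attained. Together they always hold $N-1$ or $N$ tokens. Hence $c'-1\le c\le c'$. Both codes are even, so $c=c'$. Thus $X$ is the register named in the chosen instruction, it had the required value, and its path leads to the required new value.

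Now $X$ performs $\Put^N$. Any other client that takes a token becomes busy, so the first $N-1$ tokens go to a single client $Y\ne X$. After its last $\Put$, the register $X$ is in a rest state and would also become busy by a $\Take$. So $Y$ receives the last token too. If $Y$ were a register, it would next have to perform two steps $\Put$ while busy. The client taking the token between them would become busy, contrary to \eqref{eq:busy}. So $Y$ is the controller. It has completed its path, and the system is at rest in the correct configuration.
\end{proof}

The remaining cases for stars are elementary. A bound $\infty$ means that the number of states is finite but unrestricted.

\begin{theorem}\label{thm:star}
Fix $c,d\in\{1,2,\dots,\infty\}$ and consider star-like systems with at most $c$ states in the center and at most $d$ states in each leaf. Reachability is PSPACE-complete if $\min(c,d)\ge2$ and $\max(c,d)=\infty$. It is in P otherwise.
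\end{theorem}
\begin{proof}
Hardness follows from Theorem~\ref{thm:server} if $d=\infty$ and from Remark~\ref{rem:prog} if $c=\infty$. If $d=1$, only the center changes its state. If $c=1$, the leaves are independent of each other. Both cases are solved by graph search.

Let $c$ and $d$ be finite. We use the familiar counting abstraction for identical processes; see, e.g., \cite{German}. Number the states of every component, and group the leaves by their target state and their set of moves with the center. The number of groups is bounded in terms of $c$ and $d$, and leaves of one group are interchangeable. It suffices to record the state of the center and the number of leaves of each group in each state. There are polynomially many such records, and the record of the target represents no other global state. Graph search on the records decides reachability.
\end{proof}

\section{Conclusion and Related Work}\label{sec:con}

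Unless $\mathrm{P}=\mathrm{PSPACE}$, three is the least number of local states that makes reachability in linear systems PSPACE-complete. In star-like systems, one bit in the center suffices when the leaves are unrestricted. So a narrow interface between large components does not by itself make analysis easier. The algorithm of Section~\ref{sec:two} depends on the line, and we have not determined the complexity of trees of components with two states.

The closest earlier result is that of Majster-Cederbaum and Semmelrock \cite{MS}, which places no constant bound on the components. Wrochna \cite[Theorem 1]{Wrochna} gives a proof that a fixed symmetric rewriting system with rules of length two has a PSPACE-complete word problem. This yields hardness for lines with a constant number of states. Alaniz et al.\ \cite{Alaniz} record the constant $17$ for one-dimensional surface reaction networks, based on a simulation by Qian and Winfree. They also give polynomial algorithms on arbitrary graphs for two species with a single reaction, and for three species when all reactions exchange neighbors. In these models the rules are the same at every position. Theorem~\ref{thm:three} does not provide this uniformity, and Theorem~\ref{thm:two} does not need it.

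Planning over chain causal graphs concerns lines in which every move changes only the right-hand component. That problem is polynomial for two states, by Brafman and Domshlak \cite{BD}, and Gim\'enez and Jonsson \cite{GJ} proved it NP-hard for five states. Theorem~\ref{thm:two} allows dependencies in both directions as well as simultaneous changes. Synchronization through few semaphores was studied by Klein, Lu and Netzer \cite{KLN} for the detection of races in a given execution. They obtain a polynomial algorithm for one semaphore and NP-completeness for two. In Theorem~\ref{thm:server} the clients may loop and the semaphore blocks in both directions.

Several classical ideas enter the proofs. Representing transductions by compositions of morphisms and inverse morphisms is an established theme of formal language theory \cite{LL}, and treating two numbers as stacks of binary digits is standard for counter machines \cite{Minsky}. Section~\ref{sec:three} carries both out within three states. Swaps, voters and walls are borrowed from the exclusion process and the voter model \cite{Liggett}, and the combination of letter counts with integer programming in fixed dimension follows To \cite{To}.

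\end{document}
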